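\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PG}{\mathbb{P}_G}

\begin{document}
\title{Exponential lower bounds for Gibbs sampling on Generalized Bartlett graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Bartlett (GB) graphs were introduced by Khare, Rajaratnam and Saha to make Bayesian inference for non-decomposable Gaussian graphical models scalable. On such a graph the Gibbs sampler for the Cholesky parameters has standard conditionals, and it is known to converge. We determine how far this guarantee can be improved. On three-column grids with $p$ vertices, we construct precision matrices of bounded condition number for which the sampler needs $e^{cp}$ steps from most starting points, whichever GB ordering is used. This happens with high probability for priors with bounded hyperparameters and any sample size $n\ge C\log p$. On a second family of GB graphs, with a specified ordering and $n\ge Cp$, it happens for condition numbers arbitrarily close to $1$. Conversely, we prove that the sampler is always geometrically ergodic, with an explicit exponential bound. It follows that for $G$-Wishart targets with shape parameter between $p$ and $\kappa^p$ and scale matrix of condition number at most $\kappa$, the worst-case relaxation time is $\kappa^{\Theta(p)}$, when $\kappa$ is large and $p\to\infty$ through multiples of $6$.
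\end{abstract}

\section{Introduction}

A Gaussian graphical model requires the precision matrix $\Omega$ of a $p$-variate normal vector to vanish at the missing edges of a graph $G$. When $G$ is not decomposable, posterior quantities are usually computed by Markov chain Monte Carlo. Whether such a method scales depends on the cost of an iteration and on the number of iterations needed. Much more is known about the first than about the second.

Many samplers work with the decomposition $\Omega=LDL^T$. The diagonal matrix $D$ and the entries of $L$ at the edges of $G$ are free, and the other entries of $L$ are found from them by a recursion (Roverato, 2002; Atay-Kayis and Massam, 2005). Khare, Rajaratnam and Saha (2015), henceforth KRS, showed that on a large class of ordered graphs, which they called Generalized Bartlett, suitable free parameters have normal, gamma or generalized inverse Gaussian conditionals. This holds for the $G$-Wishart distribution and for their extension of it with $p$ shape parameters. One of their main examples is the grid with three columns, on which their analysis of temperature data is based. They proved that the resulting Gibbs sampler is positive Harris recurrent, and gave numerical evidence that it scales well. We know of no earlier upper or lower bound on its rate of convergence.

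Related work might suggest a polynomial rate. For Gaussian targets, and for smooth strongly log-concave targets, the number of Gibbs sweeps is controlled by a condition number (Amit, 1991; Roberts and Sahu, 1997; Ascolani, Lavenant and Zanella, 2024). Laddha and Vempala (2020) and Narayanan and Srivastava (2022) give polynomial bounds on convex bodies. Rajaratnam and Sparks (2015) find sharp rates for a Gibbs sampler on the Cholesky parameters of a directed graphical model, and the number of iterations is only linear in the degree. For undirected graphs, the cost of the completion recursion is a recognized drawback (Wang and Li, 2012). The recursion is also used for point estimation by Khare et al.\ (2024), and exponential growth in the triangular recursions of incomplete factorizations is familiar in numerical analysis (Elman, 1986). None of these works gives a rate for the sampler of KRS.

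In this paper we show that Harris recurrence can be improved to geometric ergodicity, but not to a rate that is polynomial in $p$. Our main example (Theorem \ref{thm:grid}) lives on the three-column grid. The true precision matrix has bounded condition number, and the posterior is log-concave in $\Omega$. Yet once the sample size exceeds a multiple of $\log p$, one free entry of $L$ is determined by the other parameters up to an exponentially small error, and it hardly moves for exponentially many steps. This holds for every GB ordering and every scan order, and it survives entrywise perturbations of the truth of a fixed size. A second example (Theorem \ref{thm:near}), for one ordering of a different graph and sample sizes above a multiple of $p$, shows that the condition number can be as close to $1$ as desired. Finally, Theorem \ref{thm:upper} bounds the relaxation time for all graphs and all hyperparameters. For large condition numbers, and shape parameters that are not too large, it matches the grid example up to a constant factor in the exponent.

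Section \ref{sec:prelim} fixes notation and describes the sampler. Section \ref{sec:centred} gives the posterior estimates used in both examples. The examples are in Sections \ref{sec:grid} and \ref{sec:near}, and the upper bound is in Section \ref{sec:upper}. The two longest proofs are in the Supplemental Document.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theoretic preliminaries}

An ordering of a graph $G$ identifies its vertices with $1,\dots,p$; we think of them as being eliminated in this order. The \emph{filled graph} is obtained by making the later neighbours of each vertex pairwise adjacent, one vertex at a time. The ordering is \emph{Generalized Bartlett} if the added edges contain no triangle. A GB graph is a graph that has such an ordering.

Two vertices are adjacent in the filled graph if and only if they are joined in $G$ by a path whose interior vertices precede both of them (Rose, Tarjan and Lueker, 1976). Let $\mathcal C_v$ be the component of $v$ in the subgraph induced by $\{1,\dots,v\}$. Let $\cN_v$ consist of $v$ and the vertices outside $\mathcal C_v$ that have a neighbour in $\mathcal C_v$. Then $\cN_v$ consists of $v$ and its later neighbours in the filled graph, and it is a clique there. Hence, for a GB ordering,
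\begin{equation}\label{eq:bag}
\text{no set $\cN_v$ contains three vertices that are pairwise non-adjacent in $G$.}
\end{equation}

\subsection{Matrix theoretic preliminaries}

Let $\PG$ be the cone of positive definite matrices that vanish at the non-edges of $G$. Its dimension $d$ is $p$ plus the number of edges. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For $\Omega\in\PG$ write
\[
\Omega=LDL^T=\Phi\Phi^T,\qquad \Phi=LD^{1/2},\qquad M=LD,
\]
with $L$ unit lower triangular and $D=\diag(D_1,\dots,D_p)$. Column $v$ of $L$ is supported on $\cN_v$. For $i\ge j$,
\begin{equation}\label{eq:rec}
M_{ij}=\Omega_{ij}-\sum_{k<j}L_{ik}L_{jk}D_k ,
\end{equation}
and the sum depends only on the first $j-1$ columns of $\Omega$. For an edge $e=(i,j)$ with $i>j$, we write $M_e=M_{ij}$ and call $L_{ij}$ and $\Phi_{ij}$ \emph{free}. The free entries of $L$ and the positive numbers $D_j$ can be chosen arbitrarily, and they determine the rest of $L$ through \eqref{eq:rec}.

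Let $\Omega^{(j)}$ be the Schur complement of the leading $j\times j$ block. Its inverse is the lower right block of $\Omega^{-1}$, and the first column of $\Omega^{(j-1)}$ is $(M_{ij})_{i\ge j}$. Since
\[
D_j=\min\{u^T\Omega u:\ u_j=1,\ u_i=0\text{ for }i>j\},
\]
each $D_j$ is a concave and increasing function of $\Omega$.

\subsection{The Gibbs sampler and its relaxation time}

For positive definite $U$ and $\bd\in(0,\infty)^p$, the generalized $G$-Wishart distribution $\pi$ of KRS has density on $\PG$ proportional to
\[
\exp\{-\tr(U\Omega)/2\}\prod_{j=1}^pD_j^{\delta_j/2}.
\]
It is proper (KRS, Theorem 1), and it is log-concave because the $D_j$ are concave. Equal $\delta_j$ give the $G$-Wishart distribution. Observing $Y_1,\dots,Y_n$ from $N(0,\Omega^{-1})$ adds $\sum_iY_iY_i^T$ to $U$ and $n$ to each $\delta_j$. Unless stated otherwise, expectations are under $\pi$. We write $\|f\|^2=Ef^2$ for functions, and $E[f;\mathcal A]=E[f1_{\mathcal A}]$.

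The \emph{Gibbs coordinates} are the free entries of $L$ together with $\widetilde D_1=D_1$ and $\widetilde D_k=D_k/D_{k-1}$, $k\ge2$. A \emph{step} of the sampler redraws one of these $d$ coordinates from its conditional law, and a \emph{sweep} redraws each in turn. For a GB ordering, $L$ is an affine function of any one free entry $x$ when the other coordinates are fixed (KRS, Lemma 7). With a dot denoting $\partial/\partial x$, the conditional law of $x$ is therefore $N(\mu,1/Q)$, where $\mu$ and $Q$ are functions of the other coordinates and
\begin{equation}\label{eq:Q}
Q=\tfrac12\,\partial_x^2\tr(U\Omega)=\tr(\dot\Phi^TU\dot\Phi).
\end{equation}

Let $P_a$ be conditional expectation given all Gibbs coordinates except the $a$th. The \emph{relaxation time} is
\[
\tau=\sup_f\frac{\Var f}{\cE(f)},\qquad \cE(f)=\sum_{a=1}^d\|f-P_af\|^2,
\]
the supremum being over non-constant $f\in L^2(\pi)$. The uniform random scan sampler has spectral gap $1/(d\tau)$, so $\tau$ is measured in sweeps.

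A large $\tau$ could be caused by a region of negligible probability. Our examples have a stronger property. Say that a Markov chain \emph{isolates} the coordinate $x$ if each step is a mixture, with weights not depending on the state, of a $\pi$-invariant kernel that leaves $x$ unchanged and a $\pi$-invariant kernel that changes only $x$. The kernels and weights may vary with time. Systematic and random scan Gibbs samplers isolate every coordinate.

\begin{Def}
The coordinate $x$ is \textbf{frozen for time $T$ at level $\eta$} if the following holds for every chain that isolates $x$. For each starting point outside a set of $\pi$-probability at most $\eta$, there is an interval $I$ with $\pi(x\in I)\le\eta$ such that, with probability at least $1-\eta$, the chain keeps $x$ in $I$ up to step $T$.
\end{Def}

From such a starting point the total variation distance to $\pi$ stays at least $1-2\eta$ up to step $T$. With probability at least $1-\eta$, any credible interval for $x$ formed from the quantiles of the run has true posterior content at most $\eta$.

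\section{Centred generalized $G$-Wishart distributions}\label{sec:centred}

\subsection{Definition}

Our lower bounds apply to any target that resembles a posterior based on $n$ observations.

\begin{Def}
Let $\Omega_0\in\PG$, $\Sigma_0=\Omega_0^{-1}$ and $K\ge1$. Let $\Delta$ agree with $U-n\Sigma_0$ on the diagonal and the edges of $G$, and vanish elsewhere. We call $(U,\bd)$ \textbf{$(n,K)$-centred at $\Omega_0$} if $d\le Kp$, the eigenvalues of $\Omega_0$ lie in $[1/K,K]$, and
\[
\max_j|\delta_j-n|\le K,\qquad \|\Delta\|_F^2\le Knp,\qquad \|\Delta\|\le\frac n{8K}.
\]
\end{Def}

The simplest example is $U=n\Sigma_0$ with all $\delta_j=n$. The definition does not involve the ordering, which may thus be chosen after seeing the data. Replacing $U$ by $n\Sigma_0+\Delta$ does not change $\tr(U\Omega)$ on $\PG$, so \eqref{eq:Q} gives
\begin{equation}\label{eq:Qlow}
Q\ge\frac n{2K}\|\dot\Phi\|_F^2 .
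\end{equation}

\begin{lem}\label{lem:data}
For $K_0\ge1$ and $\beta>0$ there are $K$ and $C$ with the following property. Suppose that $p\ge2$, $d\le K_0p$, the eigenvalues of $\Omega_0\in\PG$ lie in $[1/K_0,K_0]$, and all entries of the prior hyperparameters are at most $K_0$ in absolute value. Suppose that $n\ge Cp$, or that $G$ has maximum degree at most $4$ and $n\ge C\log p$. Then, with probability at least $1-\beta$ over $n$ independent observations from $N(0,\Sigma_0)$, the posterior parameters are $(n,K)$-centred at $\Omega_0$.
\end{lem}

\begin{proof}
Each entry of $\Delta$ on the diagonal or an edge is a bounded constant plus a sum of $n$ independent, mean zero, uniformly subexponential variables. So the mean of $\|\Delta\|_F^2$ is $O(np)$, and Markov's inequality gives $K\ge K_0$ with $\|\Delta\|_F^2\le Knp$ except with probability $\beta/2$. If $n\ge64K^3p$, this implies the bound on $\|\Delta\|$. If the degrees are at most $4$, then $\|\Delta\|\le5\max|\Delta_{ij}|$. For large $n$, Bernstein's inequality shows that this exceeds $n/(8K)$ with probability at most $2de^{-cn}\le\beta/2$.
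\end{proof}

\subsection{Some properties of centred distributions}

When $n$ is much smaller than $p$, the event that all entries of $\Omega$ are close to those of $\Omega_0$ fails with probability far above $e^{-cp}$. We therefore need estimates that allow a few bad entries. Let $\Phi_0$, $D^0$ and $M^0$ be the factors of $\Omega_0$.

\begin{lem}\label{lem:conc}
For $K,A\ge1$ and $0<s<1$ there are $C$ and $n_0$ with the following property. If $(U,\bd)$ is $(n,K)$-centred at $\Omega_0$ and $n\ge n_0$, then there is an event $\cG$ with $\pi(\cG^c)\le e^{-Ap}$ such that:
\begin{enumerate}[(a)]
\item on $\cG$, $\|\Phi-\Phi_0\|_F^2\le Cp/n$ and $\sum_j|\log(D_j/D_j^0)|\le Cp/\sqrt n$;
\item $\pi(\{x\in I\}\cap\cG)\le Cp^2\sqrt n\,|I|$ for every free entry $x$ of $L$ and every interval $I$;
\item if $G$ has maximum degree at most $4$, and $F$ is a set of edges with $|M_e^0|\ge1/4$, then
\[
E\Big[\prod_{e\in F}|M^0_e/M_e|^s;\ \cG\Big]\le e^{Cp/\sqrt n}.
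\]
\end{enumerate}
\end{lem}

The proof is in Supplemental Section \ref{app:conc}. Part (b) says that $x$ is spread over a range of about $n^{-1/2}$, up to powers of $p$. If its conditional spread is exponentially smaller, the sampler is slow.

\begin{lem}\label{lem:freeze}
For $K\ge1$ and $1<\theta<\theta_1$ there are $c>0$, $n_0$ and $p_0$ with the following property. Let the ordering be GB, let $(U,\bd)$ be $(n,K)$-centred with $n\ge n_0$ and $p\ge p_0$, and suppose that a free entry $x$ of $L$ satisfies
\begin{equation}\label{eq:key}
E\min\{1,\sqrt n\,|x-\mu|\}\le\theta_1^{-p}.
\end{equation}
Then $\tau\ge\theta^p$, and $x$ is frozen for time $\theta^p$ at level $e^{-cp}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:conc}(b) with $A=1$,
\begin{equation}\label{eq:interval}
\pi(x\in I)\le Cp^2\sqrt n\,|I|+e^{-p}.
\end{equation}
Let $x_*$ be a median of $x$, and let $f(x)$ be $\sqrt n(x-x_*)$ truncated to $[-1,1]$. By \eqref{eq:interval}, for a small constant $c'>0$ each of the events $f\ge c'p^{-2}$ and $f\le-c'p^{-2}$ has probability at least $1/4$. So $\Var f\ge c'^2p^{-4}/4$. Only the update of $x$ contributes to $\cE(f)$, and $f(\mu)$ does not depend on $x$. Hence $\cE(f)\le E(f(x)-f(\mu))^2\le4\theta_1^{-p}$, and $\tau\ge\theta^p$ for large $p$.

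Now start a chain that isolates $x$ from $\pi$. A move that changes only $x$ leaves $\mu$ fixed, and the states before and after it both have law $\pi$. Thus $E\min\{1,\sqrt n|x_t-x_{t-1}|\}\le2\theta_1^{-p}$. Put $\gamma=(\theta_1/\theta)^{1/3}$. Summing over $t\le\theta^p$ and using Markov's inequality,
\[
\Pr\Big(\max_{t\le\theta^p}\sqrt n\,|x_t-x_0|>\gamma^{-p}\Big)\le2\gamma^{-2p}.
\]
So outside a set of starting points of probability $2\gamma^{-p}$, this event has conditional probability at most $\gamma^{-p}$. By \eqref{eq:interval}, the interval $x_0\pm\gamma^{-p}/\sqrt n$ has probability at most $2Cp^2\gamma^{-p}+e^{-p}$.
\end{proof}

\section{Slow convergence on grids}\label{sec:grid}

In this section $G$ is the grid with $2\ell$ rows and three columns, where $\ell\ge3$, so $p=6\ell$ and $d\le3p$. The vertex in row $r$ and column $k$ is $(r,k)$. The grid is a GB graph (KRS, Lemma 10).

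\subsection{Generalized Bartlett orderings of the grid}

We first show that the GB property leaves very little choice of ordering.

\begin{lem}\label{lem:order}
Take any GB ordering of $G$. Reflecting the grid from top to bottom if necessary, suppose that the first vertex $v_*$ to be eliminated from rows $\ell$ and $\ell+1$ lies in row $\ell$. Then rows $1,\dots,\ell-1$ are eliminated before $v_*$, one row after another, and each either from left to right or from right to left. Vertices of rows $\ell+2,\dots,2\ell$ may be interspersed.
\end{lem}

\begin{proof}
Consider only the vertices $v$ of rows $1,\dots,\ell$ that come no later than $v_*$. Row $\ell+1$ is still intact, so $\mathcal C_v$ lies in rows $1,\dots,\ell$. We exclude a choice of $v$ by listing a triple in $\cN_v$ that violates \eqref{eq:bag}.

Until a vertex of the middle column is eliminated, each $\mathcal C_v$ is a vertical segment, say rows $i$ to $i'$ of column $1$. If $i\ge2$, take $(i-1,1),(i,2),(i'+1,1)$. If $i=1$ and $i'\ge3$, take $(1,2),(3,2),(i'+1,1)$. Hence $i=1$ and $i'\le2<\ell$. So there is a first middle vertex $v=(r,2)$, no later than $v_*$, and it is preceded by the top $h_1\le2$ vertices of column $1$ and the top $h_3\le2$ vertices of column $3$.

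If $r\ge2$ and $r>h_k$ for some $k\in\{1,3\}$, take $(r-1,2),(r+1,2),(r,k)$. If $r=h_1=h_3=2$, take $(1,2),(3,1),(3,3)$. So $r=1$ and
\[
\cN_v=\{(1,2),\,(2,2),\,(h_1+1,1),\,(h_3+1,3)\}.
\]
Each of the first two vertices must be adjacent to one of the last two, which forces $\{h_1,h_3\}=\{0,1\}$. Thus the ordering begins with a corner followed by $(1,2)$.

Suppose inductively that the eliminated set consists of the rows above some row $r\le\ell-1$ and the $k\le2$ leftmost vertices of row $r$, with $k=2$ if $r=1$. The rightmost case is symmetric. If the next vertex $v$ had no eliminated neighbour, it would lie below row $1$ and have three pairwise non-adjacent neighbours. So $\mathcal C_v$ contains the whole eliminated set. The following table excludes every choice other than those in the statement.
\[
\begin{array}{c|c|l}
k&v&\text{triple in }\cN_v\\\hline
0&(r,2)&(r,1),\ (r,3),\ (r+1,2)\\
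1&(r,3)&(r+1,1),\ (r,2),\ (r+1,3)\\
1\text{ or }2&(r+1,1)&(r+2,1),\ (r+1,2),\ (r,3)\\
2&(r+1,2)&(r+1,1),\ (r+2,2),\ (r,3)
\end{array}
\]
This completes the induction.
\end{proof}

\subsection{Propagation of the dependent entries}

Fix an ordering as in Lemma \ref{lem:order}. For $r\le\ell-1$, let $a_r,b_r,c_r$ be the vertices of row $r$ in order of elimination, so that $b_r$ is the middle one. A superscript $+$ denotes the vertex directly below. Let $x$ be the free entry of $L$ on the edge between $(1,1)$ and $(1,2)$, and $y$ the one on the edge between $(1,2)$ and $(1,3)$.

\begin{lem}\label{lem:prop}
Put $g_r=L_{a_r^+a_r}L_{c_r^+c_r}$. At every point of $\PG$,
\begin{equation}\label{eq:Gamma}
\|\dot\Phi\|_F\ \ge\ \Gamma:=D_{a_{\ell-1}}^{-1/2}D_{a_1}|y|\prod_{r=1}^{\ell-2}|g_r|.
\end{equation}
\end{lem}

\begin{proof}
Let $z_r=M_{c_ra_r}$, so that $z_1=0$. Fix $r\le\ell-2$ and drop the subscript $r$ from $a,b,c$. Columns $a$, $b$ and $c$ of $L$ are supported on $\{a,b,c,a^+\}$, $\{b,c,a^+,b^+\}$ and $\{c,a^+,b^+,c^+\}$. No other column that precedes $a_{r+1}$ has a non-zero entry at a vertex of grid row $r+1$. Applying \eqref{eq:rec} to three non-edges gives
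\[
M_{a^+b}=-L_{a^+a}L_{ba}D_a,\qquad
M_{a^+c}=-L_{a^+a}z_r-M_{a^+b}L_{cb},\qquad
z_{r+1}=-M_{a^+c}L_{c^+c}.
\]
The last identity holds for both directions of row $r+1$, because $\{a_{r+1},c_{r+1}\}=\{a^+,c^+\}$. Therefore
\[
z_{r+1}=g_r\,(z_r-L_{b_ra_r}L_{c_rb_r}D_{a_r}).
\]
All entries of $L$ in this recursion are free, and $x$ occurs only in $L_{b_1a_1}L_{c_1b_1}=xy$. Differentiating $\Phi_{c_{\ell-1}a_{\ell-1}}=z_{\ell-1}D_{a_{\ell-1}}^{-1/2}$ gives the result.
\end{proof}

\subsection{A well conditioned precision matrix}

We now make $\prod|g_r|$ exponentially large while keeping $\Omega$ well conditioned. The product sees only the two outer columns of the grid. In $\Omega^{-1}$, on the other hand, the effect of a path down column $3$ can be cancelled by detours through column $2$.

For $\lambda>4$, let
\[
S=\begin{pmatrix}1&0&0\\0&2&1\\0&1&1\end{pmatrix},\qquad
B_r=\begin{cases}\diag(\tfrac12,-4,1),&r\text{ odd},\\[2pt] \diag(\tfrac12,0,\lambda),&r\text{ even}.\end{cases}
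\]
On rows $1,\dots,\ell$ of the grid, let $\Omega_\lambda$ be block tridiagonal. The block linking rows $r$ and $r+1$ is $B_r$, the first diagonal block is $S$, and the diagonal block of row $r+1$ is
\[
S+B_rS^{-1}B_r=
\begin{pmatrix}5/4&0&0\\0&18&5\\0&5&3\end{pmatrix}\ (r\text{ odd}),\qquad
\begin{pmatrix}5/4&0&0\\0&2&1\\0&1&1+2\lambda^2\end{pmatrix}\ (r\text{ even}).
\]
On rows $\ell+1,\dots,2\ell$ take the mirror image, with zero entries between the two halves.

\begin{lem}\label{lem:cond}
The matrix $\Omega_\lambda$ lies in $\PG$, and its eigenvalues lie in $[1/(C\lambda^2),C\lambda^2]$ for an absolute constant $C$.
\end{lem}

\begin{proof}
The required zeros are visible above. The top half equals $(I+Y)\diag(S,\dots,S)(I+Y)^T$, where the only non-zero blocks of $Y$ are $Y_{r+1,r}=B_rS^{-1}$. It suffices to bound $I+Y$ and its inverse by $C\lambda$, and the first bound is clear. The matrix $Y$ acts separately on column $1$ of the grid and on columns $2$ and $3$. On column $1$ its norm is at most $1/2$. For odd $r$,
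\[
(S^{-1}B_rS^{-1})_{33}=(-1)^2(-4)+2^2\cdot1=0,
\]
so $B_{r+1}S^{-1}B_rS^{-1}B_{r-1}$ vanishes on columns $2$ and $3$. There $Y^4=0$, and each non-zero block of $Y$, $Y^2$ or $Y^3$ contains at most one factor $\lambda$. Hence $\|(I+Y)^{-1}\|\le C\lambda$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:grid}
Let $\lambda>4$ and $1<\theta<(\lambda/4)^{1/12}$. There is $\varepsilon>0$ such that for every $K\ge1$ there are $c>0$, $n_0$ and $p_0$ with the following property. Let $G$ be the three-column grid with $p=6\ell\ge p_0$ vertices, with any GB ordering. Let $\Omega_0\in\PG$ differ from $\Omega_\lambda$ by at most $\varepsilon$ in each entry, and let $(U,\bd)$ be $(n,K)$-centred at $\Omega_0$ with $n\ge n_0$. Then
\[
\tau\ge\theta^p,
\]
and some free entry of $L$ is frozen for time $\theta^p$ at level $e^{-cp}$.
\end{thm}

\begin{proof}
Since $\Omega_\lambda$ is symmetric under the reflection, we may assume that the ordering is as in Lemma \ref{lem:order}. Substituting $L_{ij}=M_{ij}/D_j$ in \eqref{eq:Gamma} gives
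\begin{equation}\label{eq:mono}
\Gamma=\prod_{e\in F}|M_e|\prod_jD_j^{\beta_j},\qquad|\beta_j|\le1.
\end{equation}
Here $F$ consists of the edge of $y$ and the vertical edges that occur in $g_1,\dots,g_{\ell-2}$, and $\beta_j=0$ outside rows $1,\dots,\ell-1$.

We first evaluate $\Gamma$ at $\Omega_\lambda$. Eliminating the rows above row $r$ leaves the block $S$ on row $r$. So $(D_{a_r},D_{b_r},D_{c_r})$ is $(1,2,\frac12)$ if the row is eliminated from left to right, and $(1,1,1)$ otherwise. In both cases $M_e=1$ on the edge of $y$. On the vertical edges in $F$ the sum in \eqref{eq:rec} vanishes, so $M_e=\Omega_e\in\{\frac12,1,\lambda\}$. Hence $|g_r|\ge1/2$ for odd $r$ and $|g_r|\ge\lambda/2$ for even $r$. This gives
\[
\Gamma(\Omega_\lambda)\ge c_\lambda(\lambda/4)^{\ell/2}=c_\lambda(\lambda/4)^{p/12},
\]
where constants with subscript $\lambda$ are positive and depend only on $\lambda$.

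Next, $\|\Omega_0-\Omega_\lambda\|\le5\varepsilon$. A Schur complement is obtained by inverting, taking a principal submatrix, and inverting again. So for small $\varepsilon$, Lemma \ref{lem:cond} shows that each $M_e$ and $D_j$ changes by at most $C_\lambda\varepsilon$ between $\Omega_\lambda$ and $\Omega_0$. Thus $|M^0_e|\ge1/4$ on $F$, and $\Gamma(\Omega_0)\ge e^{-C'_\lambda\varepsilon p}\,\Gamma(\Omega_\lambda)$. Choose $\theta<\theta_1<\theta_2<(\lambda/4)^{1/12}$. Then choose $\varepsilon$ small and $s<1$ close to $1$, so that $\Gamma(\Omega_0)^s\ge\theta_2^p$ for large $p$.

Apply Lemma \ref{lem:conc} with $A=\log\lambda$. Parts (a) and (c), together with \eqref{eq:mono}, give
\[
E[\Gamma^{-s};\cG]\le e^{Cp/\sqrt n}\theta_2^{-p}.
\]
The variable $\xi=Q^{1/2}(x-\mu)$ is standard normal, and $\sqrt n|x-\mu|\le\sqrt{2K}\,|\xi|/\Gamma$ by \eqref{eq:Qlow} and Lemma \ref{lem:prop}. We treat the events $\cG^c$ and $|\xi|>p$ separately, and otherwise use $\min\{1,u\}\le u^s$. This gives
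\[
E\min\{1,\sqrt n|x-\mu|\}\le\lambda^{-p}+2e^{-p^2/2}+\sqrt{2K}\,p\,e^{Cp/\sqrt n}\theta_2^{-p}.
\]
For large $n_0$ and $p_0$ this is at most $\theta_1^{-p}$, and Lemma \ref{lem:freeze} applies.
\end{proof}

For example, $\lambda=16$ gives $\tau\ge1.12^p$ for large $p$. By Lemma \ref{lem:data}, the theorem applies with high probability to the posterior from any $n\ge C\log p$ observations, if the prior hyperparameters are bounded. As $\varepsilon$ does not depend on $p$, the true precision matrix may be bounded away from zero on every edge.

The conclusion covers even an ideal two-block sampler that redraws all coordinates other than $x$ jointly. It also covers blocking the free entries of $L$ by rows, since $x$ is the only free entry in its row. It does not cover samplers that update $x$ together with other coordinates, or that change the ordering during the run, as the Metropolis algorithm of Dobra, Lenkoski and Rodriguez (2011) does. Being asymptotic and worst-case, it also says nothing about the particular data sets analysed by KRS.

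\section{Slow convergence near the identity}\label{sec:near}

The condition number of $\Omega_\lambda$ is bounded, but it is not small. We now show that no bound $\kappa>1$ on the condition number guarantees fast convergence on all GB ordered graphs. The construction uses the classical example for the unboundedness of triangular truncation (see Kwapie\'n and Pe{\l}czy\'nski, 1970).

\begin{lem}\label{lem:gadget}
For $0<\beta<1$ there are $N$ and a unit lower triangular $2N\times2N$ matrix $R$, with singular values in $[e^{-2\beta},e^{2\beta}]$, whose principal submatrix $R_{\rm ev}$ on the even indices satisfies $|(R_{\rm ev}^{-1})_{N1}|\ge4/\beta$.
\end{lem}

\begin{proof}
Let $T$ be the $N\times N$ matrix with $T_{ij}=1/(i-j)$ for $i>j$ and zeros elsewhere. Hilbert's inequality gives $\|T-T^T\|\le4$. With $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, put
\[
R=\exp(\beta\,T\otimes J)=\cos(\beta T)\otimes I_2+\sin(\beta T)\otimes J.
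\]
The matrix $T\otimes J$ is strictly lower triangular, and its symmetric part $\frac12(T-T^T)\otimes J$ has norm at most $2$. So $R$ is unit lower triangular and $\|R^{\pm1}\|\le e^{2\beta}$. Also $R_{\rm ev}=\cos(\beta T)$, and $T=-\log(I-Z)$ for the lower shift matrix $Z$. Hence $(R_{\rm ev}^{-1})_{N1}$ is the coefficient of $w^{N-1}$ in $1/\cos(\beta\log(1-w))$. This function has a pole in $(0,1)$, so its Taylor coefficients are unbounded, and a suitable $N$ exists.
\end{proof}

\begin{thm}\label{thm:near}
For every $\kappa>1$ there is an integer $N$ with the following property. For each $p=2Nm+1$ there are a graph with $p$ vertices and at most $(N+1)p$ edges, a GB ordering of it, and a matrix $\Omega_0\in\PG$ with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, such that the following holds. If $(U,\bd)$ is $(n,K)$-centred at $\Omega_0$, $n\ge Cp$ and $p\ge p_0$, then $\tau\ge2^{p/(4N)}$, and some free entry of $L$ is frozen for time $2^{p/(4N)}$ at level $e^{-cp}$. Here $c>0$, $C$ and $p_0$ depend only on $\kappa$ and $K$.
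\end{thm}

\begin{proof}
Choose $\beta$ with $[e^{-2\beta}-\beta,e^{2\beta}+\beta]\subset[\kappa^{-1/4},\kappa^{1/4}]$, and take $N$ and $R$ from Lemma \ref{lem:gadget}. Split $1,\dots,p-1$ into $m$ consecutive cliques of size $2N$. Join the last vertex of each clique to the second vertex of the next, and call these edges bridges. So far, the later neighbours of every vertex form a clique. Now join $p$ to vertex $2$ and to all odd vertices below $p$. Every edge added in the filled graph contains $p$, so the ordering is GB.

Let $L_0$ be $\diag(R,\dots,R,1)$ with the additional entry $\beta$ at each bridge, and put $\Omega_0=L_0L_0^T$. Each column of $L_0$ is supported on a clique, so $\Omega_0\in\PG$. The bridges change the singular values by at most $\beta$, which gives the eigenvalue bounds.

Take $x=L_{p2}$. The first $p-1$ rows of $L$ do not depend on $x$. We have $\dot M_{p2}=D_2$, and $\dot M_{pk}=0$ for odd $k$. For even $j>2$ we have $0=\Omega_{pj}=\sum_{k\le j}L_{jk}M_{pk}$. So $(\dot M_{pk})_{k\text{ even}}$ is $D_2$ times the first column of $L_{\rm ev}^{-1}$, where $L_{\rm ev}$ is the principal submatrix of $L$ on the even vertices. This matrix is block bidiagonal, and each off-diagonal block contains only a bridge entry, in its upper right corner. Hence the lower left entry of $L_{\rm ev}^{-1}$ is, up to sign, the product of the $m-1$ bridge entries and the lower left entries of the inverses of the $m$ diagonal blocks.

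Apply Lemma \ref{lem:conc}(a) with $A=1$. If $n/p$ is large enough, then on $\cG$ all entries of $L$ and $D$ are as close to those of $L_0$ and $I$ as we wish. So the factors in the product are at least $2\beta/3$ and $3/\beta$ respectively in absolute value, and $|\dot\Phi_{p,p-1}|\ge2^{m-1}$ on $\cG$. By \eqref{eq:Qlow}, with $\xi=Q^{1/2}(x-\mu)$,
\[
E\min\{1,\sqrt n|x-\mu|\}\le e^{-p}+\sqrt{2K}\,2^{1-m}E|\xi|\le2^{-p/(3N)}
\]
for large $p$. Lemma \ref{lem:freeze} completes the proof.
\end{proof}

\section{Geometric ergodicity and sharpness of the lower bound}\label{sec:upper}

The completion recursion divides by the $D_j$, which can be arbitrarily small. It is therefore not obvious that $\tau$ is finite at all. The next theorem shows that it is. The GB property is not needed here; its role is to make the conditional laws easy to sample.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. For any ordered graph, any positive definite $U$ with condition number $\kappa$, and any $\bd\in(0,\infty)^p$,
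\[
\tau\le\delta_{\min}\,(2\kappa\rho)^{Cp},\qquad\text{where}\quad
\delta_{\min}=\min_j\delta_j,\quad \rho=\frac{2d+\sum_j\delta_j}{p\,\delta_{\min}}.
\]
\end{thm}

The proof is in Supplemental Section \ref{app:upper}.

\begin{cor}
For every ordered graph and all $U$ and $\bd$, the uniform random scan sampler and every systematic scan sampler converge to $\pi$ in total variation at a geometric rate, from $\pi$-almost every starting point.
\end{cor}

\begin{proof}
The random scan has spectral gap $1/(d\tau)$. For a systematic scan we follow Chlebicka, {\L}atuszy\'nski and Miasojedow (2023, Lemma 3.4). Let $Ef_0=0$ and $f_k=P_kf_{k-1}$. Then
\[
\|f_0-P_kf_0\|^2\le\|f_0-f_k\|^2\le d\sum_{i=1}^d\|f_i-f_{i-1}\|^2=d(\|f_0\|^2-\|f_d\|^2).
\]
Summing over $k$ gives $\|f_d\|^2\le(1-1/(d^2\tau))\|f_0\|^2$. The chains are irreducible and aperiodic because the conditional densities are positive. Such a chain is geometrically ergodic if it has a spectral gap in $L^2(\pi)$ (Kontoyiannis and Meyn, 2012, Theorem 1.3).
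\end{proof}

\begin{cor}
There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$, let $p$ be a multiple of $6$ that is large in terms of $\kappa$, and let $p\le n\le\kappa^p$. Let $\tau^*$ be the supremum of $\tau$ over all GB ordered graphs with $p$ vertices and all $U$ with condition number at most $\kappa$, when $\delta_1=\dots=\delta_p=n$. Then
\[
\kappa^{p/50}\le\tau^*\le\kappa^{Cp}.
\]
The lower bound holds for a single $U$ and every GB ordering of the three-column grid.
\end{cor}

\begin{proof}
Since $2d\le p(p+1)$, we have $\rho\le3$, and Theorem \ref{thm:upper} gives the upper bound. For the lower bound take $U=n\Omega_\lambda^{-1}$ with $\lambda=c\kappa^{1/4}$. For a small absolute constant $c$, Lemma \ref{lem:cond} shows that $U$ has condition number at most $\kappa$. For large $\kappa$ we have $\kappa^{1/50}<(\lambda/4)^{1/12}$, and Theorem \ref{thm:grid} applies.
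\end{proof}

We have not determined the best constant in the exponent.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amit, Y. (1991) On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. \emph{J. Multivariate Anal.}, 38, 82--99.
\item Ascolani, F., Lavenant, H. and Zanella, G. (2024) Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\item Atay-Kayis, A. and Massam, H. (2005) A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. \emph{Biometrika}, 92, 317--335.
\item Bobkov, S. G. and Ledoux, M. (2000) From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 1028--1052.
\item Brascamp, H. J. and Lieb, E. H. (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 366--389.
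\item Chlebicka, I., {\L}atuszy\'nski, K. and Miasojedow, B. (2023) Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.
\item Dobra, A., Lenkoski, A. and Rodriguez, A. (2011) Bayesian inference for general Gaussian graphical models with application to multivariate lattice data. \emph{J. Am. Statist. Ass.}, 106, 1418--1433.
\item Elman, H. C. (1986) A stability analysis of incomplete LU factorizations. \emph{Math. Comp.}, 47, 191--217.
\item Khare, K., Rahman, S., Rajaratnam, B. and Zhou, J. (2024) Scalable and non-iterative graphical model estimation. arXiv preprint.
\item Khare, K., Rajaratnam, B. and Saha, A. (2015) Bayesian inference for Gaussian graphical models beyond decomposable graphs. arXiv:1505.00703; published in \emph{J. R. Statist. Soc.} B, 80 (2018), 727--747. Numbered results refer to the arXiv version.
\item Kontoyiannis, I. and Meyn, S. P. (2012) Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields}, 154, 327--339.
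\item Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970) The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 43--68.
\item Laddha, A. and Vempala, S. (2020) Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. arXiv:2009.11338.
\item Narayanan, H. and Srivastava, P. (2022) On the mixing time of coordinate hit-and-run. \emph{Combin. Probab. Comput.}, 31, 320--332.
\item Rajaratnam, B. and Sparks, D. (2015) MCMC-based inference in the era of big data: a fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.
\item Roberts, G. O. and Sahu, S. K. (1997) Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. R. Statist. Soc.} B, 59, 291--317.
\item Rose, D. J., Tarjan, R. E. and Lueker, G. S. (1976) Algorithmic aspects of vertex elimination on graphs. \emph{SIAM J. Comput.}, 5, 266--283.
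\item Roverato, A. (2002) Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. \emph{Scand. J. Statist.}, 29, 391--411.
\item Wang, H. and Li, S. Z. (2012) Efficient Gaussian graphical model determination under $G$-Wishart prior distributions. \emph{Electron. J. Statist.}, 6, 168--198.
\end{list}}

\newpage
\appendix
\section*{Supplemental Document}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}

Constants depend only on $K$, $A$ and $s$, and $n$ is large. Put $t_j=D_j/D_j^0$, $X=\Phi-\Phi_0$ and $\psi(t)=t-1-\log t$. Stein's loss is
\[
\cL=\tr(\Sigma_0\Omega)-p-\sum_j\log t_j=\sum_j\psi(t_j)+\sum_{i>j}(\Phi_0^{-1}\Phi)_{ij}^2.
\]
Since $\psi(t)\ge(\sqrt t-1)^2$, we have $\cL\ge\|\Phi_0^{-1}X\|_F^2$. Also $|\log t|\le C(\sqrt{\psi(t)}+\psi(t))$. Hence
\begin{equation}\label{eq:stein}
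\|X\|_F^2\le K\cL,\qquad\sum_j|\log t_j|\le C(\sqrt{p\cL}+\cL).
\end{equation}
The density of $\pi$ is proportional to $e^{-W/2}$, where $W=\tr(U(\Omega-\Omega_0))-\sum_j\delta_j\log t_j$ is convex and $W(\Omega_0)=0$. We have
\[
W-n\cL=2\tr(\Phi_0^T\Delta X)+\tr(X^T\Delta X)-\sum_j(\delta_j-n)\log t_j.
\]
So \eqref{eq:stein} and the centring assumption give
\begin{equation}\label{eq:W}
|W-n\cL|\le C\sqrt{np\cL}+(n/8+C)\cL\le n\cL/2+Cp.
\end{equation}

\paragraph{Part (a).} By convexity, $W((\Omega+\Omega_0)/2)\le W(\Omega)/2$. A change of variables gives $\int e^{-W/4}\le2^d\int e^{-W/2}$, that is, $Ee^{W/4}\le2^d$. By \eqref{eq:W} and Markov's inequality, the event $\cG=\{n\cL\le C_1p\}$ has $\pi(\cG^c)\le e^{-Ap}$ for a suitable $C_1$. Now (a) follows from \eqref{eq:stein}.

\paragraph{Sets with small sections.} Let $J$ be a set of $k\ge1$ edges, at most four of which meet at any vertex. Let $\mathcal A\subset\PG$ be measurable. Suppose that every section of $\mathcal A$ obtained by fixing the entries of $\Omega$ outside $J$ has $k$-dimensional volume at most $v$. We claim that
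\begin{equation}\label{eq:section}
\pi(\mathcal A)\le(Cp\sqrt n/k)^k\,v.
\end{equation}
Let $Z$ be symmetric and supported on $J$, with independent entries uniform on $[-n^{-1/2},n^{-1/2}]$. Then $\|Z\|\le4n^{-1/2}\le1/(2K)$. Since $u-\log(1+u)\le u^2$ for $|u|\le1/2$, we get $\cL(\Omega_0+Z)\le K^2\|Z\|_F^2\le Cp/n$. By \eqref{eq:W}, $W(\Omega_0+Z)\le Cp$, while $W\ge-Cp$ everywhere.

Put $\eta=k/(2d)$ and $T_Z\Omega=(1-\eta)\Omega+\eta(\Omega_0+Z)$. Convexity gives $W(T_Z\Omega)\le W(\Omega)+C\eta p$. Changing variables,
\[
\pi(\mathcal A)\le e^{C\eta p}(1-\eta)^{-d}\int1_{\mathcal A}(T_Z^{-1}\Omega)\,\pi(d\Omega).
\]
The factor in front is at most $C^k$. For fixed $\Omega$, the entries of $T_Z^{-1}\Omega$ outside $J$ do not depend on $Z$, and those in $J$ are uniform on a cube of side at least $\eta/\sqrt n$. Averaging over $Z$ proves \eqref{eq:section}.

\paragraph{Part (b).} Let $x=L_{ij}$ and $J=\{(i,j)\}$. When the other entries of $\Omega$ are fixed, $D_j$ is fixed and $xD_j=\Omega_{ij}+\text{constant}$. On $\cG$ we have $D_j\le Cp$ by (a). So the sections of $\{x\in I\}\cap\cG$ have length at most $Cp|I|$, and \eqref{eq:section} gives (b).

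\paragraph{Part (c).} Fix the entries of $\Omega$ outside a set $J$ of $k$ edges, and order $J$ by columns. By \eqref{eq:rec}, the map $(\Omega_e)_{e\in J}\mapsto(M_e)_{e\in J}$ is triangular with unit diagonal, so it is injective and preserves volume. Thus \eqref{eq:section} shows that
\begin{equation}\label{eq:dens}
(M_e)_{e\in J}\text{ has a joint density bounded by }(Cp\sqrt n/k)^k.
\end{equation}
For $e=(i,j)$ we have $M_e=\Phi_{ij}\Phi_{jj}$, so
\[
|M_e-M_e^0|\le\sqrt K(|X_{ij}|+|X_{jj}|)+|X_{ij}X_{jj}|.
\]
Each $X_{jj}$ occurs for at most four edges. Hence, on $\cG$,
\[
\sum_{e\in F}|M_e-M_e^0|\le C(\sqrt p\,\|X\|_F+\|X\|_F^2)\le Cp/\sqrt n.
\]
Call $e\in F$ \emph{small} if $|M_e|<|M^0_e|/2$. The other edges of $F$ satisfy $|M_e^0/M_e|\le1+8|M_e-M^0_e|$, so on $\cG$ they contribute a factor of at most $e^{Cp/\sqrt n}$ to the product in (c). A small edge has $X_{ij}^2+X_{jj}^2\ge c>0$, so on $\cG$ there are at most $k_0=C_2p/n$ small edges.

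If $k_0<1$ we are done. Otherwise we sum over the possible sets $J$ of small edges. There are at most $(Cp/k)^k$ sets of size $k$. Since $s<1$ and $|M_e^0|\le K$, the integral of $|M_e^0/u|^s$ over $|u|<|M_e^0|/2$ is at most $C$. By \eqref{eq:dens}, the expectation in (c) is at most
\[
e^{Cp/\sqrt n}\Big\{1+\sum_{1\le k\le k_0}\big(Cp^2\sqrt n/k^2\big)^k\Big\}.
\]
For large $n$ the summand is increasing in $k$ on $[1,k_0]$. So the expression in braces is at most $(Cn^{5/2})^{k_0}\le e^{Cp/\sqrt n}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The proof works backwards through the columns of $\Omega$. Whatever the first $j$ columns are, the remaining Schur complement has a moderate inverse with probability at least $1/2$. On that event, small moves of columns $j,\dots,p$ can be made by Gibbs steps, however small $D_j$ is. The comparison of coordinate moves with small moves in all directions is in the spirit of Laddha and Vempala (2020) and Narayanan and Srivastava (2022).

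We use the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). If a probability measure on an open convex set has density $e^{-V}$, with $V$ smooth and $\nabla^2V$ positive definite, then every bounded smooth $f$ satisfies
\begin{equation}\label{eq:BL}
\Var f\le E\big[\nabla f^T(\nabla^2V)^{-1}\nabla f\big].
\end{equation}

In this proof $C$ is an absolute constant and $n=\delta_{\min}$. Rescaling $U$ only rescales the coordinate $\widetilde D_1$, and so does not change $\tau$. We may thus assume that the extreme eigenvalues of $U$ are $n$ and $\kappa n$. Put $H=\tr(U\Omega)$, so that $H\ge n\|\Phi\|_F^2$. Let $b\ge2\kappa\rho$ and $B=\sqrt{pb}$. Since $\rho\ge\max\{1,2/n\}$, we have $b\ge\max\{2,\kappa,\rho,1/n\}$ and $p\le b^p$. Steps 1 to 5 prove that
\begin{equation}\label{eq:trunc}
\Var g\le n\,b^{Cp}\,\cE(g)\quad\text{for every bounded $g$ that vanishes on }\{H\ge npb\}.
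\end{equation}

\paragraph{Step 1: a good event for each column.} Let $\cF_j$ be generated by the first $j$ columns of $\Omega$, or equivalently of $\Phi$. Put
\[
\cK_j=\{\tr((\Omega^{(j)})^{-1})<2pb\}\quad(j<p),\qquad\cK_p=\PG.
\]
These sets are open and convex, because the diagonal entries of $\Omega^{-1}$ are convex in $\Omega$. On $\cK_j$ we have $\sum_{k>j}1/D_k<2pb$. We claim that
\begin{equation}\label{eq:half}
\pi(\cK_j\mid\cF_j)\ge1/2.
\end{equation}
Add $t>0$ to each of the last $p-j$ diagonal entries of $\Omega$. This translation maps each fibre of $\cF_j$ into itself and decreases no $D_k$. So it multiplies the density by at least
\[
e^{-t\tr U/2}\det\big(I+t(\Omega^{(j)})^{-1}\big)^{n/2},
\]
and this quantity has conditional expectation at most $1$. By Jensen's inequality,
\[
E\big[t^{-1}\log\det(I+t(\Omega^{(j)})^{-1})\mid\cF_j\big]\le\tr U/n\le pb.
\]
Let $t\downarrow0$. Fatou's lemma and Markov's inequality give \eqref{eq:half}.

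\paragraph{Step 2: stability of the completion.} Fix $j\in\{1,\dots,p\}$. We use the coordinates $z\in\mathbb R^d$ consisting of the numbers $y_k=\log D_k$ and the free entries $\Phi_{ik}$; both are said to belong to column $k$. If $k$ has $\nu_k$ later neighbours, the Jacobian for the free entries of $L$ and $D$ is $\prod_kD_k^{\nu_k}$. So $z$ has density
\[
q(z)\propto\exp\Big\{\tfrac12\sum_k(\delta_k+\nu_k+2)y_k-\tfrac12H\Big\},
\]
and $\sum_k(\delta_k+\nu_k+2)\le np\rho$. Call $z$ \emph{regular} if $\|\Phi\|_F\le B$ and $\sum_{k>j}1/D_k\le4pb$. No lower bound is imposed on $D_1,\dots,D_j$.

Let $z$ be regular, and let $z'$ agree with $z$ in the columns before $j$, with $\|z'-z\|_\infty\le t$. Put $X=\Phi'-\Phi$ and $\Lambda=B^2(96b)^{2p}$. We claim that
\begin{equation}\label{eq:stab}
\max_{i,k}|X_{ik}|\le\Lambda t\qquad\text{if }t\le1/\Lambda.
\end{equation}
Define $w_j=1$, and for $i>j$,
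\[
u_i=16(1+\sqrt{\Omega_{ii}})\,w_{i-1},\qquad w_i=u_i/\Phi_{ii}.
\]
Since $|\Phi_{ik}|\le\sqrt{\Omega_{ii}}$, we have $w_i\ge16w_{i-1}$ and $u_i\ge16$, and therefore
\begin{equation}\label{eq:weights}
\sum_{k=j}^{i-1}(1+|\Phi_{ik}|)\,w_k\le u_i/8.
\end{equation}
Also $(1+\sqrt{\Omega_{ii}})/\Phi_{ii}\le1+\Omega_{ii}+1/D_i$. The arithmetic--geometric mean inequality then gives $w_p\le\{16(1+5b)\}^p\le(96b)^p$, and so $Bu_iw_k\le\Lambda$.

Diagonal entries satisfy $|X_{kk}|\le Bt$. So it suffices to prove, by induction on $l\ge j$, that $|X_{il}|\le Bt\,u_iw_l$ for all $i>l$. This is clear for free entries. For a non-edge $(i,l)$, put $\omega=\Phi_{ll}/\Phi'_{ll}$, so that $|\omega-1|\le t\le1$. Then
\[
X_{il}=(\omega-1)\Phi_{il}-\frac{\omega}{\Phi_{ll}}\sum_{k=j}^{l-1}\big(X_{ik}\Phi'_{lk}+\Phi_{ik}X_{lk}\big).
\]
For $l=j$ the sum is empty and the bound holds. For $l>j$, the induction hypothesis gives $|\Phi'_{lk}|\le1+|\Phi_{lk}|$, and with \eqref{eq:weights},
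\[
|X_{il}|\le Bt+\frac{2Bt}{\Phi_{ll}}\Big(\frac{u_iu_l}8+\frac{u_iu_l}8\Big)=Bt\Big(1+\frac{u_iw_l}2\Big)\le Bt\,u_iw_l.
\]
This proves \eqref{eq:stab}.

We have $|H'-H|\le\kappa n\|X\|_F(\|\Phi\|_F+\|\Phi'\|_F)$. So we can choose $h=b^{-Cp}/(1+n)$ such that $e^{dh}\le2$ and, for $z$ and $z'$ as above,
\begin{equation}\label{eq:flat}
\|z'-z\|_\infty\le3Bh\quad\Longrightarrow\quad\|\Phi'\|_F\le2B\ \text{ and }\ 2^{-1/2}\le q(z')/q(z)\le2^{1/2}.
\end{equation}

\paragraph{Step 3: small translations.} Let $g$ be as in \eqref{eq:trunc}, and write $\|f\|_j^2=E[f^2;\cK_j]$. Let $v\in\mathbb R^d$ vanish in the columns before $j$, with $\|v\|_\infty\le h$. We claim that
\begin{equation}\label{eq:transl}
\|g(\cdot+v)-g\|_j\le4\sqrt{d\,\cE(g)}.
\end{equation}
Let $\mathcal A$ be the set of $z\in\cK_j$ such that $H<npb$ at $z$ or at $z+v$. Only $\mathcal A$ contributes to the left side. For $z\in\mathcal A$, one of $z$ and $z+v$ is regular; call it $z_*$.

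Pass from $z$ to $z+v$ by changing the Gibbs coordinates to their final values one at a time: first $\widetilde D_1,\dots,\widetilde D_p$, and then the free entries of $L$. Number the coordinates in this order, and call the successive points $z=T_0z,T_1z,\dots,T_dz=z+v$. The map $T_a$ fixes the columns before $j$. It adds to each $y_k$ a constant $s_k$ with $|s_k|\le h$. It either multiplies a free $\Phi_{ik}$ by $e^{s_k/2}$, or adds to it the corresponding component of $v$. So $T_a$ is an affine bijection with Jacobian at least $1/2$.

For $z\in\mathcal A$, the free entries of $z$ are at most $2B$ in absolute value, so $\|T_az-z_*\|_\infty\le3Bh$ for all $a$. Then $q(z)\le2q(T_az)$ by \eqref{eq:flat}. Consequently, for every $f$,
\[
\int_{\mathcal A}f(T_az)^2q(z)\,dz\le4\|f\|^2.
\]
The points $T_{a-1}z$ and $T_az$ differ only in the $a$th Gibbs coordinate. Hence, with $r_a=g-P_ag$,
\[
g(z+v)-g(z)=\sum_{a=1}^d\{r_a(T_az)-r_a(T_{a-1}z)\}.
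\]
So the left side of \eqref{eq:transl} is at most $4\sum_a\|r_a\|\le4\sqrt{d\,\cE(g)}$.

\paragraph{Step 4: a Poincar\'e inequality on the good event.} Let $\chi$ be a product of smooth probability densities supported on $[-h,h]$, one for each coordinate in columns $j,\dots,p$, with $\int|\partial_a\chi|\le4/h$. Put $\bar g(z)=\int g(z+v)\chi(v)\,dv$. For each of these coordinates $a$,
\[
\partial_a\bar g(z)=-\int\{g(z+v)-g(z)\}\,\partial_a\chi(v)\,dv.
\]
Let $\nabla_z\bar g$ be the vector of these derivatives. Minkowski's inequality and \eqref{eq:transl} give
\begin{equation}\label{eq:moll}
\|\bar g-g\|_j^2\le16d\,\cE(g),\qquad E[|\nabla_z\bar g|^2;\cK_j]\le256\,d^2h^{-2}\cE(g).
\end{equation}
If $z\in\cK_j$ and $\nabla_z\bar g(z)\ne0$, then $g(z+v)\ne0$ for some $v$ in the support of $\chi$. That point is regular, so $\|\Phi\|_F\le2B$ at $z$ by \eqref{eq:flat}.

Now condition on $\cF_{j-1}$ and on the event $\cK_j$, and use the remaining entries of $\Omega$ as coordinates. The conditional law has a density $e^{-V}$ on an open convex set. For a direction $A$ in this set, put $Y=\Phi^{-1}A\Phi^{-T}$. Each $-\log D_k$ is convex and $\delta_k\ge n$. So the second derivative of $V$ along $A$ is at least that of $-\frac n2\log\det\Omega$, which is $\frac n2\|Y\|_F^2$.

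Along $A$, the derivative of $y_k$ is $Y_{kk}$. The derivative of $\Phi$ is $\Phi Y_\triangle$, where $Y_\triangle$ is the lower triangle of $Y$ with its diagonal halved. Where $\|\Phi\|_F\le2B$, the derivative of $z$ thus has squared length at most $5B^2\|Y\|_F^2$. So for $f=\bar g$, the integrand in \eqref{eq:BL} is at most $10B^2n^{-1}|\nabla_z\bar g|^2$.

Let $m_j$ be the mean of $\bar g$ under this conditional law; it is $\cF_{j-1}$-measurable. Integrating \eqref{eq:BL} over the fibres gives $\|\bar g-m_j\|_j^2\le10B^2n^{-1}E[|\nabla_z\bar g|^2;\cK_j]$. With \eqref{eq:moll} and $(1+n)^2/n\le4b^2n$, we obtain
\begin{equation}\label{eq:level}
\|g-m_j\|_j^2\le n\,b^{Cp}\cE(g).
\end{equation}

\paragraph{Step 5: combining the columns.} Let $g_j=E[g\mid\cF_j]$ and $R_j=\|g-g_j\|^2$, so that $R_0=\Var g$ and $R_p=0$. The function $g_j-m_j$ is $\cF_j$-measurable, so \eqref{eq:half} gives
\[
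\|g_j-m_j\|^2\le2\|g_j-m_j\|_j^2\le4R_j+4\|g-m_j\|_j^2.
\]
Therefore, by \eqref{eq:level},
\[
R_{j-1}\le\|g-m_j\|^2=R_j+\|g_j-m_j\|^2\le5R_j+4n\,b^{Cp}\cE(g).
\]
Iterating gives $R_0\le5^pn\,b^{Cp}\cE(g)$, which proves \eqref{eq:trunc}.

\paragraph{Step 6: removing the truncation.} The density of $\pi$ is $e^{-H/2}$ times a function of $\Omega$ that is homogeneous of degree $\sum_j\delta_j/2$. So $H$ is independent of $\Omega/H$, and $H/2$ has the standard gamma law with shape $d+\sum_j\delta_j/2=np\rho/2$. Suppose now that $b\ge(2\kappa\rho)^2$. Then $b\ge4\rho$ and $nb\ge\sqrt b$, so
\[
\eta:=\pi(H\ge npb)\le2^{np\rho/2}e^{-npb/4}\le e^{-npb/8}\le e^{-n/16-p\sqrt b/16}.
\]

Let $f$ be bounded with $Ef=0$. Let $f_1=P_1f$, where the first coordinate is $\widetilde D_1$, and put $g=f_11_{\{H<npb\}}$. Changing $\widetilde D_1$ alone rescales $\Omega$, so $f_1$ is a function of $\Omega/H$. By independence, $\|f_1-g\|^2=\eta\|f_1\|^2\le\eta\|f\|^2$. Hence
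\[
\|f-g\|^2\le\zeta:=2\cE(f)+2\eta\|f\|^2,\qquad\cE(g)\le2\cE(f)+2d\|f-g\|^2\le3d\zeta.
\]
By \eqref{eq:trunc}, there is an absolute constant $C'$ with
\[
\|f\|^2\le2\Var g+2\zeta\le n\,b^{C'p}\big(2\cE(f)+2\eta\|f\|^2\big).
\]
Finally, $n\,b^{C'p}\eta\le16\,(b^{C'}e^{-\sqrt b/16})^p\le1/4$ once $b$ is at least an absolute constant $b_0$. Taking $b=\max\{b_0,(2\kappa\rho)^2\}$ gives $\|f\|^2\le4n\,b^{C'p}\cE(f)$. Bounded functions are dense in $L^2(\pi)$, so $\tau\le n(2\kappa\rho)^{Cp}$. \qed

\end{document}
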